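# The Price of Confounding in Steady-State Logs Is the Entropy of the Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts on hidden information leaves logs that misrepresent the effects of its actions. In this work we determine how far this can go, for finite partially observable environments logged in steady state, with no restriction on the agent or on the memory of the confounder. First, we show that a Markov causal model can explain the logged transitions only if the KL divergence from the naive model to it is at most the conditional entropy of the actions. Conversely, if the inequality is strict, and the log is irreducible with the same support as the model, then some finite environment has exactly that causal model and exactly that transition law. When the causal model is a POMDP with positive probabilities, the corresponding inequality between rates characterizes the closure of the set of possible logs. Then, for irreducible Markov logs, we find how much data is needed to refute a Markov model against environments with $S$ hidden states. The amount is bounded outside the entropy ball, and is either $\exp(\Theta(S))$ or infinite strictly inside it. Finally, for a nearly deterministic agent and positive Markov dynamics, unlimited logged transitions with action entropy $h$ are worth $\Theta(1/h)$ interventional steps for evaluating the agent's usual policy.

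## 1 Introduction

An apprentice can watch a skilled operator for years before touching the controls. The operator reacts to cues that the apprentice cannot perceive, so what follows an action need not be its effect. Still, years of watching should rule out some theories of how the machine works. Which ones, exactly?

Gasse et al. [3] raise this question for model-based reinforcement learning (RL) in a Partially-Observable Markov Decision Process (POMDP). They show that the logs of a privileged agent bound the causal model, by extending Manski's bounds [12] to trajectories. They leave two problems open: finding tight bounds, and finding what the bounds imply for a finite log. Their bounds also become very weak on long trajectories, since they are products of one probability per step. Work on long horizons commonly avoids this by assuming that the confounder is redrawn at every step [2; 8; 11]. That assumption excludes anything persistent, such as a patient's lifestyle or the wear of a machine.

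In this paper we drop that assumption. We consider logs sampled from the steady state of a long-running agent, which is a standard data model in offline RL. We find that the limit on confounding is set by one observable number, the entropy of the logged actions. We make three contributions.

1. We characterize the causal models compatible with a log (Section 3). For Markov models and fully supported transition data they form a KL ball, up to its boundary, whose radius is the action entropy. An analogous result holds, after taking closures, for POMDP models with positive probabilities.
2. We determine the cost of refuting a Markov model from an irreducible Markov log when there are at most $S$ hidden states (Section 4). Strictly inside the ball, the bounds of [3] exclude further models, but any test needs $\exp(\Theta(S))$ logged steps to do so.
3. We compute the worth of the log of a nearly deterministic agent, for positive Markov dynamics (Section 5). To first order, the worst-case bias in the value of its usual policy equals the standard error of an experiment with $1/(2h)$ steps.

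The entropy inequality itself is a short consequence of [3]. Our main work is the converse, which shows that transition data impose no other constraint.

## 2 Background

### 2.1 Notation

All spaces are finite, there are at least two actions, and logarithms are natural. We use the same letter for a distribution, its marginals and its conditionals. A law $\mu(o,a,o')$ on transitions is *balanced* if $o$ and $o'$ have the same marginal. It is *irreducible* if its support connects every observation to every other. Limits of processes refer to convergence of the laws of all finite segments.

### 2.2 Partially-Observable Markov Decision Process

A POMDP has hidden states $\mathcal S$, observations $\mathcal O$, actions $\mathcal A$, and time-homogeneous laws $p_{init}(s_0)$, $p_{trans}(s'|s,a)$ and $p_{obs}(o|s)$. A *standard* policy sees the past observations and actions. A *privileged* policy also sees the hidden state.

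**Definition 1** (Causal model). *For a trajectory $\tau=(o_0,a_0,\dots,o_T)$, let $Q(\tau)$ be the probability of its observations under $do(a_0,\dots,a_{T-1})$. We call $Q$ the causal model. It is* Markov with kernel $q$ *if, for all $\tau$,*
$$Q(\tau)=Q(o_0)\prod_{t=0}^{T-1}q(o_{t+1}|o_t,a_t).$$

An environment with a Markov causal model looks exactly like an MDP to every standard policy. It may still have hidden states that a privileged policy can exploit.

**Definition 2** (Steady-state log). *Run a privileged policy forever, and record the trajectory from a time drawn uniformly in $\{0,\dots,N-1\}$. A* steady-state log *is any limit point of the resulting laws as $N\to\infty$. Its* transition law *is the law of $(o_0,a_0,o_1)$.*

A steady-state log is stationary, so its transition law is balanced.

### 2.3 Causal bounds

Let $P(\tau)$ be the probability that a run of a privileged policy begins with $\tau$. Then
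$$P(\tau)\le Q(\tau). \tag{1}$$
Indeed, both sides are sums over hidden paths, and each term on the left has additional action probabilities, which are at most one. This is the lower bound in Theorem 1 of [3]. For one step it is Manski's bound,
$$\mu(a,o'|o)\le q(o'|o,a). \tag{2}$$
Inequality (2) also holds in steady state when the confounder is redrawn at every step given the current observation.

**Guiding example.** *We adapt the door problem of [3]. At each step an operator presses one of two buttons, and a door opens or stays closed. In the log, buttons and outcomes look like independent fair coins. You suspect that the door would open with probability $x$ for you, whatever you press and whatever happened before. Inequality (2) would give $x\in[1/4,3/4]$.*

## 3 The causal models that explain a log

### 3.1 Markov models

The *naive* model of a transition law $\mu$ is $\mu(o'|o,a)$. We compare the entropy of the actions with the error of the naive model:
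$$H(\mu)=-\sum_{o,a}\mu(o,a)\log\mu(a|o),\qquad D(\mu,q)=\sum_{o,a}\mu(o,a)\,\mathrm{KL}\big(\mu(\cdot|o,a)\,\|\,q(\cdot|o,a)\big).$$
Their difference is
$$G(\mu,q)=H(\mu)-D(\mu,q)=\mathbb E_\mu\log\frac{q(o'|o,a)}{\mu(a,o'|o)}. \tag{3}$$
It is concave in $\mu$, being a conditional entropy plus a linear term. We call $\{q: D(\mu,q)\le H(\mu)\}$ the *entropy ball* of $\mu$.

**Theorem 1.**

*(a) If a POMDP has a Markov causal model with kernel $q$, then the transition law $\mu$ of each of its steady-state logs satisfies $D(\mu,q)\le H(\mu)$.*

*(b) Conversely, let $\mu$ be balanced and irreducible, with $\mu(o,a,o')>0$ exactly when $q(o'|o,a)>0$, and suppose that $D(\mu,q)<H(\mu)$. Then there is a finite POMDP whose causal model is Markov with kernel $q$, and a deterministic memoryless privileged policy whose transition frequencies converge almost surely to $\mu$. The law of the initial observation can be prescribed arbitrarily.*

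*Proof.* See appendix B. $\square$

In particular, if $\mu$ is positive, the closure of the set of compatible kernels is exactly the entropy ball. Any point of the ball can be moved strictly inside it by mixing with the naive model.

To see why, think of $\log(Q(\tau)/P(\tau))$ as a budget, which (1) forbids from becoming negative. Manski's bound requires that no step withdraws from it. A confounder with memory can save during some steps and spend during others, so only the average income $G$ has to be positive. Our construction keeps this budget in a finite hidden counter.

The theorem has two immediate extensions.

**Longer segments.** Replace $o_t$ by the stack $(o_{t-k+1},a_{t-k+1},\dots,o_t)$, padded at the start by fixed symbols. A law on segments of $k$ steps is then a transition law on stacks, and Theorem 1 applies to it. The support condition holds when the segment law and $q$ are positive. If the log is itself a positive Markov chain, stacking changes neither $H$ nor $D$. Thus every $q$ strictly inside the ball can reproduce its segments of any prescribed length exactly.

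**Several agents.** Suppose that each of the logs $\mu_1,\dots,\mu_m$ satisfies the hypotheses of (b) for the same $q$. Build a POMDP that follows $q$ for $m$ steps, reads an index $i$ from the actions played, and then starts the $i$-th POMDP of (b) at the current observation. This single environment explains all the logs. For positive logs, several agents therefore identify the intersection of their balls, up to boundaries.

**Guiding example.** *Here $H=\log2$ and $D=-\frac12\log(4x(1-x))$. The ball gives $|x-1/2|\le\sqrt3/4$, or about $x\in[0.067,0.933]$. So there is a door that opens for you independently with probability $0.9$, while the operator's steady-state log looks exactly like fair coins on every segment of a million steps.*

### 3.2 Latent models

The same law holds when the causal model itself needs latent states. Fix a POMDP $M_0$ whose transition and observation probabilities are all positive. For a block $\sigma=(a_0,o_1,\dots,a_{\ell-1},o_\ell)$, let $Q(\sigma)$ be its causal probability in $M_0$, with $o_0$ summed out. For a stationary process $P$ of observations and actions, define
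$$F_\ell(P)=\mathbb E_P\log\frac{Q(\sigma)}{P(\sigma)},\qquad \Gamma(P)=\lim_{\ell\to\infty}\frac{F_\ell(P)}{\ell}.$$
By the chain rule, $\Gamma$ is the entropy per step of the actions given the visible past, minus the KL error per step of the naive predictor.

**Theorem 2.** *For such an $M_0$ the limit $\Gamma(P)$ exists. The process $P$ is a limit of steady-state logs of finite POMDPs with the same causal model as $M_0$ if and only if $\Gamma(P)\ge0$.*

*Proof.* See appendix C. $\square$

### 3.3 A test without latent variables

The entropy constraint can be enforced without modelling the confounder. Suppose that we have one run, or a sequence of independent episodes, recorded from the start. Let $R$ be any sequential predictor of both the actions and the observations, which may be trained on the data seen so far. Let $R_N$ be the probability it assigns to the first $N$ steps, and $Q_N$ the causal probability of their observations, both given the initial observations.

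**Proposition 1.** *For any POMDP and any privileged policy, with probability at least $1-\delta$ the true causal model satisfies $Q_N\ge\delta R_N$ for all $N$.*

*Proof.* Let $P_N$ be the actual probability of the data, given the initial observations. By (1), $R_N/Q_N\le R_N/P_N$. The right side is a nonnegative supermartingale starting at one, so it ever exceeds $1/\delta$ with probability at most $\delta$. $\square$

Take for $R$ the add-one estimator of $(a,o')$ given $o$, whose log-loss is within $O(\log N)$ of the best fixed kernel. If the transition frequencies of a run converge to $\mu$, then $\liminf N^{-1}\log(R_N/Q_N)\ge-G(\mu,q)$ for each Markov candidate $q$. Every candidate outside the ball is thus eventually rejected.

## 4 Refuting a causal model from a finite log

### 4.1 Problem statement

Theorem 1 allows any finite number of hidden states. The method of [3] instead fixes the size of the latent space, and one may hope that this restores stronger bounds. We now measure how much data that would take.

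Fix a balanced irreducible law $\mu$ and a kernel $q$. Let $P_\mu$ be the stationary Markov chain with transition law $\mu$. A test receives $n$ independent segments of $T$ steps. It must reject with probability at least $3/4$ under $P_\mu$. It must reject with probability at most $1/4$ under every steady-state log of every POMDP that has at most $S$ hidden states and Markov causal kernel $q$. The privileged policy may have unlimited memory. Let $N(S)$ be the smallest $nT$ for which such a test exists.

A *violated cycle* is a closed walk in the support of $\mu$ along which
$$\prod\mu(a,o'|o)>\prod q(o'|o,a).$$
Repeating such a cycle eventually contradicts (1), whatever precedes it. Violated cycles are thus the form that the bounds of [3] take in steady state.

### 4.2 Theoretical analysis

**Theorem 3.** *With constants depending only on $\mu$ and $q$:*

*(a) If $D(\mu,q)>H(\mu)$, then $N(S)=O(1)$.*

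*(b) If $D(\mu,q)<H(\mu)$ and there is a violated cycle, then $N(S)=\exp(\Theta(S))$ as $S\to\infty$.*

*(c) If there is no violated cycle, then $N(S)=\infty$ for all $S\ge|\mathcal O|(|\mathcal A|+1)$.*

*Proof.* See appendix D. $\square$

A confounder with $O(\log N)$ hidden states can therefore protect any fixed model strictly inside the ball from $N$ logged steps.

**Guiding example.** *The value $x=0.97$ is refuted by a number of transitions that does not depend on $S$. The value $x=0.7$ is never refuted once $S\ge6$. The value $x=0.9$ lies inside the ball, but the cycle "press the first button and the door stays closed" has logged probability $1/4>0.1$. Refuting it takes $\exp(\Theta(S))$ steps.*

## 5 Combining a log with interventions

### 5.1 The worth of a log

Fix a positive kernel $p$, a deterministic policy $\pi:\mathcal O\to\mathcal A$ and a reward $r(o)$. Let $J(q)$ be the long-run average reward of $\pi$ under a kernel $q$. Let $d$ be the stationary law of $\pi$ under $p$. Define $V$, up to a constant, and $\sigma_\pi$ by
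$$V(o)=r(o)-J(p)+\sum_{o'}p(o'|o,\pi(o))V(o'),\qquad \sigma_\pi^2=\sum_o d(o)\,\mathrm{Var}_{o'\sim p(\cdot|o,\pi(o))}V(o').$$
An experiment that runs $\pi$ for $n$ steps under $p$ has asymptotic standard error $\sigma_\pi/\sqrt n$. We assume $\sigma_\pi>0$.

Let $\mu_\varepsilon$ be the balanced law with naive model $p$ in which the action is $\pi(o)$ with probability $1-\varepsilon$, and is otherwise uniform among the other actions. Its action entropy is $h\sim\varepsilon\log(1/\varepsilon)$.

**Theorem 4.** *Consider all finite POMDPs that have a Markov causal model and a steady-state log with transition law $\mu_\varepsilon$.*

*(a) As $\varepsilon\to0$, the supremum and infimum of their values $J(q)$ are*
$$J(p)\pm(1+o(1))\,\sigma_\pi\sqrt{2h}.$$

*(b) For small $\varepsilon$, a learner that knows $\mu_\varepsilon$ and takes $n\ge1$ interventional steps has minimax root mean squared error $\Theta(\min\{\sqrt h,1/\sqrt n\})$ for $J(q)$. The constants depend only on $p,\pi,r$.*

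*Proof.* See appendix E. $\square$

Inequality (2) would give an interval of width $O(\varepsilon)$. Allowing the confounder to have memory widens it to order $\sqrt{\varepsilon\log(1/\varepsilon)}$. Part (b) says that the log replaces the first $\Theta(1/h)$ interventions, and improves the error by at most a constant factor after that.

### 5.2 Limitations of the analysis

First, our converse results concern steady-state data. Episodes recorded from a reset carry more information in their first steps, where no budget has been saved and (2) holds at time zero. By Lemma 2, our construction imitates the transitions of $n$ episodes of length $T$ only from step $O(\log(nT))$ onward.

Second, Theorems 1(b) and 3 do not settle the boundary case $D=H$ with a violated cycle.

Third, Theorem 1(a) requires the causal model to equal $q$ after every history. If its transition probabilities are only bounded by $e^\eta q$, the same proof gives the radius $H+\eta$.

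## 6 Related work

**Causal bounds.** The closest work is [3], which supplies the setting and inequality (1). Bounds for finite-horizon treatment regimes appear in [1; 14]. For a single decision, Jung and Kang [7] bound divergences between observational and interventional laws in terms of the propensity. Averaging the KL bound of this kind gives the one-step form of Theorem 1(a). For one step that inequality is weaker than Manski's bound, whereas our results show it is sharp in steady state.

**Confounded offline RL.** Kallus and Zhou [8] and Bruns-Smith [2] study long horizons under sensitivity assumptions and memoryless confounding. Li et al. [11] use one-step causal bounds in deep RL. Kausik et al. [10] give lower bounds for confounders with memory. We make no sensitivity assumption and characterize the compatible models.

**Information constraints.** Theorem 1 resembles the entropy constraint of Gossner et al. [4] on the long-run frequencies achievable by a player who foresees the states of nature. Its case $H=0$ recalls the Kamae–Weiss theorem on subsequences that preserve normality [9]. Proposition 1 applies the argument of universal inference [13] to (1). In our construction, using the intended action as the confounder follows the one-step reduction of Ilse et al. [6], and the counter is analysed by a standard exponential drift argument [5].

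## 7 Discussions

We have shown that, in steady state and for the model classes above, the entropy of the actions determines how wrong a model learned from confounded logs can be. For a Markov causal model, the naive model errs by at most $\log|\mathcal A|$ nats per logged step, however large the observations are. Inside the entropy ball, further progress requires interventions, recorded resets, assumptions on the confounder, or exponentially long logs.

A first extension would be to find the constant in the exponent of Theorem 3(b). A second would be to plan efficiently against the ball, which is convex but couples all the rows of the kernel. A third concerns continuous actions, where we expect a rate-distortion function to take the place of the entropy.

# Appendices

## A Building a confounder

A *script for $q$* is a finite set $\mathcal U$ in which each state $u$ has:

- an observation $o(u)$ and a weight $\lambda_u\in(0,1]$;
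- a probability law $K_u(a,o')$;
- for every $(a,o')$, a successor $u'$ with $o(u')=o'$.

We require, for all $u,a,o'$,
$$\lambda_uK_u(a,o')\le\lambda_{u'}\,q(o'|o(u),a). \tag{4}$$
The script starts from any law on states of weight one. It generates a trajectory by repeatedly drawing $(a,o')\sim K_u$ and moving to $u'$.

**Lemma 1.** *For every script there is a POMDP with $|\mathcal U|(|\mathcal A|+1)$ hidden states and Markov causal kernel $q$, in which a deterministic memoryless privileged policy generates trajectories with the same law as the script.*

*Proof.* The hidden state is $(u,f)$ with $f\in\mathcal A\cup\{\bot\}$, and it emits $o(u)$. Set
$$\pi_u(a)=\sum_{o'}K_u(a,o'),\quad \pi_u(\bot)=0,\qquad w_u(a)=\lambda_u\pi_u(a),\quad w_u(\bot)=1-\lambda_u.$$
Initially $u$ is drawn as in the script, and $f\sim w_u=\pi_u$. Given $u$ and an action $a$, define two measures,
$$\alpha(o',f')=\lambda_uK_u(a,o')\pi_{u'}(f'),\qquad \beta(o',f')=q(o'|o(u),a)\,w_{u'}(f').$$
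They have total masses $w_u(a)$ and $1$, and $\alpha\le\beta$ by (4). If $f=a$, the environment draws $(o',f')$ from $\alpha/w_u(a)$. Otherwise it draws from $(\beta-\alpha)/(1-w_u(a))$. When a denominator vanishes it uses an arbitrary law. It then moves to $(u',f')$.

Fix a sequence of actions, and suppose that $f\sim w_u$ given the past values of $u$. Then $(o',f')$ has law $\alpha+(\beta-\alpha)=\beta$. Hence $o'\sim q(\cdot|o(u),a)$, and $f'\sim w_{u'}$ given the extended past. By induction the causal model is Markov with kernel $q$.

Now let the privileged policy play $f$, or a fixed action if $f=\bot$. Suppose that $f\sim\pi_u$ given the past actions and values of $u$. Then $(a,o',f')$ has law $K_u(a,o')\pi_{u'}(f')$. By induction the trajectory follows the script. $\square$

**Lemma 2.** *Let $\mu$ be balanced and irreducible with $G(\mu,q)>0$. In the affine space of balanced vectors of mass one supported on $\operatorname{supp}\mu$, there is a closed ball $\mathcal B$ around $\mu$, of positive radius, and a constant $c_1>0$ with the following property. For every large enough integer $C$ and every $\nu\in\mathcal B$, there is a script for $q$ with at most $2C|\mathcal O|$ states, which can start from any observation, such that:*

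*(i) for each $t\ge C$, step $t$ uses a law other than $\nu(a,o'|o)$ with probability at most $e^{-c_1C}$;*

*(ii) the script has one recurrent class, and its stationary transition law $\Psi_C(\nu)$ is continuous in $\nu$;*

*(iii) $\|\Psi_C(\nu)-\nu\|_1\le e^{-c_1C}$.*

*Proof.* **Construction.** Put $\eta=G(\mu,q)/4\le\log|\mathcal A|$. For $e=(o,a,o')$ in the support of $\mu$, set
$$\xi(e)=\log\frac{q(o'|o,a)}{\mu(a,o'|o)},\qquad \zeta(e)=\lfloor\xi(e)/\eta\rfloor-1.$$
Set $\zeta=0$ off the support, and let $b=\max|\zeta|$. On the support, $\xi-2\eta\le\eta\zeta\le\xi-\eta$, so $\mathbb E_\mu\zeta\ge2$. Choose $\mathcal B$ so small that each $\nu\in\mathcal B$ is a law with the same support as $\mu$, and
$$\mathbb E_\nu\zeta\ge1,\qquad \nu(a,o'|o)\le e^{-\eta\zeta(e)}q(o'|o,a). \tag{5}$$

A state consists of an observation $o$, a counter $c$ and a mode. Its weight is $e^{-\eta c}$.

- In *saving* mode, $0\le c<C$. The script draws from $q(o'|o,a)/|\mathcal A|$ and sets $c'=c+1$. It switches to spending when $c'=C$.
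- In *spending* mode, $b\le c\le C$. The script draws from $\nu(a,o'|o)$ and sets $c'=\min\{C,c+\zeta(e)\}$. It switches to saving when $c'<b$.

It starts in saving mode with $c=0$. Condition (4) holds in saving mode because $\eta\le\log|\mathcal A|$, and in spending mode by (5).

**Part (i).** By irreducibility, the Poisson equation has a solution $g:\mathcal O\to\mathbb R$. That is, $X=\zeta(e)+g(o')-g(o)$ has conditional mean $\mathbb E_\nu\zeta\ge1$ under $\nu(\cdot|o)$ for every $o$. By compactness, we can choose $B\ge1$ with $|g|,|X|\le B$ for all $\nu\in\mathcal B$. With $\theta=1/(2B^2)$,
$$\mathbb E[e^{-\theta X}\mid o]\le1-\theta+\theta^2B^2=1-\theta/2.$$
Let $W_t=e^{-\theta(c_t+g(o_t))}$ in spending mode, and $W_t=0$ in saving mode. If $W_{t+1}>0$, then either $c_{t+1}=C$, or step $t$ was a spending step unaffected by the cap. Therefore
$$\mathbb EW_{t+1}\le(1-\theta/2)\,\mathbb EW_t+e^{-\theta(C-B)}.$$
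Since $W_0=0$, this gives $\mathbb EW_t\le(2/\theta)e^{-\theta(C-B)}$ for all $t$.

A new saving phase can start at time $t+1$ only from a spending state with $c_t<2b$, where $W_t\ge e^{-\theta(2b+B)}$. By Markov's inequality this has probability $O(e^{-\theta C})$. Each saving phase lasts at most $C$ steps, and the initial one ends at time $C$. Thus for $t\ge C$ the script is saving with probability at most $\epsilon_C=O(Ce^{-\theta C})$.

**Part (ii).** A balanced law is a mixture of uniform laws on simple cycles. Hence some simple cycle in the support of $\mu$ has positive total $\zeta$. Rotate it so that all its suffix sums are nonnegative, and call its endpoint $o^*$.

From any state, follow a path in the support of $\mu$ to $o^*$ and then repeat this cycle. Each of these transitions has positive probability in both modes. The counter reaches $C$ during the repetitions, either through saving or through the gain on each lap. If $C\ge b(|\mathcal O|+1)$, the script stays in spending mode until that lap ends. The increments after the last visit to $C$ in the lap form a suffix, so the counter equals $C$ at its end.

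The spending state $(o^*,C)$ is thus reachable from every state, and there is one recurrent class. The stationary law is the unique solution of a linear system that is continuous in $\nu$, so it is continuous too.

**Part (iii).** Write $\psi=\Psi_C(\nu)$. By part (i), $\psi(o,a,o')$ is within $2\epsilon_C$ of $\psi(o)\nu(a,o'|o)$ in $\ell_1$. Since $\psi$ is balanced, its observation marginal is invariant under $\nu(o'|o)$ up to an error $2\epsilon_C$. The identity minus this irreducible kernel is invertible on measures of total mass zero, uniformly over $\mathcal B$. Hence the observation marginals of $\psi$ and $\nu$ differ by $O(\epsilon_C)$, and so do $\psi$ and $\nu$. Take $c_1=\theta/2$. $\square$

## B Proof of Theorem 1

**(a)** Let $\mu_N$ be the average law of the first $N$ transitions of a run, and write $\mathsf H$ for Shannon entropy. Dividing (1) by the probability of $o_0$, taking logarithms and averaging gives
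$$-N\,\mathbb E_{\mu_N}\log q\le\mathsf H(A_0,O_1,\dots,O_N\mid O_0)\le\sum_{t<N}\mathsf H(A_t,O_{t+1}\mid O_t)\le N\,\mathsf H_{\mu_N}(A,O'\mid O).$$
The last step is concavity of conditional entropy. Thus $G(\mu_N,q)\ge0$. Each $\mu_N$ is supported on the support of $q$, and $G(\cdot,q)$ is continuous on such laws. The inequality therefore passes to every limit point.

**(b)** Apply Lemma 2. The law $\Psi_C(\nu)$ is balanced and supported on the support of $q$, which is that of $\mu$. It therefore lies in the affine space containing $\mathcal B$. By (ii) and (iii), for large $C$ the map
$$\nu\mapsto\mu+\nu-\Psi_C(\nu)$$
is continuous and sends $\mathcal B$ into itself. Brouwer's fixed-point theorem gives a $\nu$ with $\Psi_C(\nu)=\mu$.

The corresponding script has one recurrent class, so its transition frequencies converge almost surely to $\mu$. Lemma 1 turns it into the required POMDP and policy. $\square$

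## C Proof of Theorem 2

Let $\omega>0$ be the smallest transition probability of $M_0$, and put $c_0=\log(1/\omega)$. Changing the hidden state at the start of a block changes its causal probability by a factor of at most $1/\omega$. So the conditional causal probability of a block $\sigma$, given any past, is at most $Q(\sigma)/\omega$.

With subadditivity of entropy this gives $F_{\ell+\ell'}\le F_\ell+F_{\ell'}+c_0$. By Fekete's lemma, $\Gamma$ exists and equals $\inf_\ell(F_\ell+c_0)/\ell$. Hence
$$\Gamma(P)\ge0\iff F_\ell(P)\ge-c_0\ \text{ for all }\ell. \tag{6}$$

**Necessity.** Take a run of $N$ steps in any POMDP with causal model $Q$. By (1), summed over $o_0$, the expected log-ratio of causal to logged probability is nonnegative. Cut the run into blocks of length $\ell$, starting at an offset below $\ell$. The same two inequalities as above give
$$0\le\sum_{\text{full blocks}}\big(F_\ell(\text{law of the block})+c_0\big)+2\ell\log(|\mathcal A||\mathcal O|),$$
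where the last term bounds the entropy of the leftover steps. Sum over the offsets, use concavity of $F_\ell$, and let $N\to\infty$. Every steady-state log then satisfies $F_\ell\ge-c_0$. Since $Q$ is positive on blocks, $F_\ell$ is continuous, and the same holds for limits of such logs. Now apply (6).

**Sufficiency.** Suppose $\Gamma(P)\ge0$, and fix $k$ and $\epsilon\in(0,1)$. In $M_0$ the pair $x=(s,o)$ has the positive Markov kernel
$$\tilde q(x'|x,a)=p_{trans}(s'|s,a)\,p_{obs}(o'|s').$$
Let $\tilde Q$ be the causal probability of a lifted block $\tilde\sigma=(a_0,x_1,\dots,a_{\ell-1},x_\ell)$. Lift $P$ to such blocks by
$$\tilde P(\tilde\sigma)=P(\sigma)\,\tilde Q(\tilde\sigma)/Q(\sigma).$$
This is a probability law with marginal $P(\sigma)$, and $\mathbb E\log(\tilde Q/\tilde P)=F_\ell(P)\ge-c_0$.

Concatenate independent lifted blocks and shift by a uniform phase. This gives a stationary process with entropy rate $\mathsf H(\tilde P)/\ell$. The product of $\tilde q$ along a block, including the transition into it, is at least $\omega\tilde Q(\tilde\sigma)$. So the entropy rate plus $\mathbb E\log\tilde q$ is at least $-2c_0/\ell$.

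Pass to stacks of length $k$, keeping the name $\tilde q$ for the induced kernel, and let $\mu_1$ be the transition law of this process on stacks. The entropy of a step given a stack is at least the entropy rate. Hence $G(\mu_1,\tilde q)\ge-2c_0/\ell$.

Let $\mu_0$ be the stationary law on stacks under uniform actions and $\tilde q$. It is irreducible, has the same support as $\tilde q$, and satisfies $G(\mu_0,\tilde q)=\log|\mathcal A|$. By concavity, $\mu=(1-\epsilon)\mu_1+\epsilon\mu_0$ satisfies
$$G(\mu,\tilde q)\ge\epsilon\log|\mathcal A|-2c_0/\ell,$$
which is positive for large $\ell$.

Apply Theorem 1(b), with the last symbol of the initial stack distributed as $(s_0,o_0)$ in $M_0$. Let the resulting POMDP emit only the newest observation $o$. Its causal model is that of $M_0$. Its steady-state segments of $k$ steps are within total variation $\epsilon+k/\ell$ of those of $P$, because a segment straddles two blocks with probability at most $k/\ell$. Since $k$ and $\epsilon$ are arbitrary and $\ell$ can be taken large, the claim follows. $\square$

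## D Proof of Theorem 3

**(a)** By Theorem 1(a), every transition law under the null hypothesis lies in the compact set $\{\nu:G(\nu,q)\ge0\}$. This set does not depend on $S$ and does not contain $\mu$. A bounded number of independent transitions estimates the transition law to within a third of the distance from $\mu$ to the set, with probability at least $3/4$.

**(b), lower bound.** Apply Lemmas 2 and 1 with $\nu=\mu$ and $C=\lfloor S/(2|\mathcal O|(|\mathcal A|+1))\rfloor$. The resulting POMDP has at most $S$ hidden states and causal kernel $q$.

Couple a steady-state segment with a segment of $P_\mu$. By (iii), their first observations differ with probability at most $e^{-c_1C}$. They can then be kept equal until the script uses a law other than $\mu(a,o'|o)$. By (i), the total variation between the two segment laws is at most $(T+1)e^{-c_1C}$.

A valid test needs total variation at least $1/2$ between the laws of $n$ segments. Hence $nT\ge e^{c_1C}/4$.

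**(b), upper bound.** Fix a violated cycle based at $o^*$. Let $\kappa$ and $\gamma$ be the products of $\mu(a,o'|o)$ and of $q(o'|o,a)$ along it, so that $\gamma<\kappa\le1$. Consider any POMDP in the null hypothesis.

Let $\mathcal R$ be the set of hidden states that can occur together with observation $o^*$ after some sequence of actions. If $\mathcal R$ is empty, the cycle never occurs. Otherwise, for $s,s'\in\mathcal R$, let $L(s,s')$ be the probability that playing the actions of the cycle from $s$ produces its observations and ends in $s'$. Every possible end state is in $\mathcal R$. We use the maximum row-sum norm, in which $\|L\|\le1$.

Each $s\in\mathcal R$ has positive posterior probability $\beta_s$ after some interventional history ending in $o^*$. The causal probability of $j$ further laps is $\gamma^j$, so $\beta_s(L^j\mathbf 1)(s)\le\gamma^j$ for all $j$. Thus the eigenvalues $z_1,\dots,z_m$ of $L$, where $m\le S$, have modulus at most $\gamma$.

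The numbers $\beta_s$ may be tiny, so we need a bound that does not involve them. Put $\chi_i(z)=\prod_{i'\le i}(z-z_{i'})$, with $\chi_0=1$. Since $\chi_m(L)=0$, multiplying by $z-L$ and telescoping shows that
$$(z-L)^{-1}=\sum_{i=0}^{m-1}\frac{\chi_i(L)}{\chi_{i+1}(z)}.$$
Let $\Delta=(\kappa-\gamma)/2$ and $\rho=\gamma+\Delta$. On the circle $|z|=\rho$, the right side has norm at most $\sum_{i<m}2^i\Delta^{-i-1}\le(2/\Delta)^S$. Cauchy's integral formula gives
$$\|L^j\|\le\rho^j(2/\Delta)^S.$$

Action probabilities are at most one. So under any privileged policy and at any time, the probability that a segment consists of $j$ laps is at most $\|L^j\|$. The same bound holds in steady state.

Under $P_\mu$ this probability is $y=\mu(o^*)\kappa^j$. Since $\rho<\kappa$, some $j=O(S)$ makes $\rho^j(2/\Delta)^S\le y/12$. Draw $n=\lceil2/y\rceil\le3/y$ segments, and reject if one of them consists of $j$ laps. This test rejects with probability at least $1-e^{-2}$ under $P_\mu$, and at most $1/4$ under the null. It uses $\exp(O(S))$ steps.

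**(c)** Every transition in the support of $\mu$ lies on a cycle, so $q$ is positive on that support. Let $\lambda_o$ be the largest product of $\mu(a,o'|o)/q(o'|o,a)$ along a walk in the support that ends at $o$, the empty walk included. It is finite because removing a cycle never lowers the product.

Normalize so that $\max_o\lambda_o=1$. With $\mathcal U=\mathcal O$ and $K_o=\mu(\cdot,\cdot|o)$, condition (4) holds. Start from an observation of weight one. Lemma 1 gives a POMDP in the null hypothesis whose steady-state log is exactly $P_\mu$. $\square$

## E Proof of Theorem 4

**(a)** Write $p_o=p(\cdot|o,\pi(o))$ and $\delta_o=q(\cdot|o,\pi(o))-p_o$. As $\varepsilon\to0$, we have $\mu_\varepsilon(o,\pi(o))\to d(o)>0$. By Theorem 1(a) and Pinsker's inequality, every compatible $q$ has $\|\delta\|=O(\sqrt h)$.

Let $d_q$ be the stationary law of $\pi$ under $q$, so that $d_q=d+O(\|\delta\|)$. Averaging the equation for $V$ under $d_q$ gives
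$$J(q)-J(p)=\sum_od_q(o)\langle\delta_o,V\rangle=\sum_od(o)\langle\delta_o,V\rangle+O(\|\delta\|^2).$$
The rows used by $\pi$ contribute
$$\frac{1+o(1)}2\sum_od(o)\sum_{o'}\frac{\delta_o(o')^2}{p_o(o')}$$
to $D(\mu_\varepsilon,q)\le h$. Each $\delta_o$ sums to zero, so we may centre $V$ in each row. The Cauchy–Schwarz inequality then gives $|J(q)-J(p)|\le(1+o(1))\sigma_\pi\sqrt{2h}$.

Conversely, define $q_t$ by $\delta_o(o')=t\,p_o(o')(V(o')-\langle p_o,V\rangle)$, leaving the other rows equal to those of $p$. Then, as $t,\varepsilon\to0$,
$$J(q_t)-J(p)=t\sigma_\pi^2+O(t^2),\qquad D(\mu_\varepsilon,q_t)=(1+o(1))\,t^2\sigma_\pi^2/2.$$
Theorem 1(b) realizes $q_t$ for suitable $t=\pm(1-o(1))\sqrt{2h}/\sigma_\pi$, which attains the bound.

**(b)** The constant estimate $J(p)$ has error $O(\sqrt h)$ by (a). For small $\varepsilon$, the rows used by $\pi$ in every compatible kernel have entries at least $\frac12\min p$. The resulting chains mix at a uniform geometric rate, so the average reward over $n$ steps of $\pi$ has root mean squared error $O(1/\sqrt n)$. The learner uses whichever estimate has the better bound.

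For the lower bound, take $t=c\min\{\sqrt h,1/\sqrt n\}$ with a small constant $c$. By Theorem 1(b), both $p$ and $q_t$ are realized with transition law $\mu_\varepsilon$ and the same initial observation law. By the chain rule, the KL divergence between the outcomes of any adaptive experiment of $n$ steps in these two environments is $O(nt^2)$.

For small $c$, their total variation is therefore at most $1/2$, while their values differ by at least $t\sigma_\pi^2/2$. In one of the two environments, any estimator errs by at least $t\sigma_\pi^2/4$ with probability at least $1/4$. $\square$
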